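# How much can be gained by mixing evaluation options in level set estimation under input uncertainty?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a product is inspected, precise control of the test conditions is usually expensive. In *level set estimation (LSE)* under cost-dependent input uncertainty, the learner may therefore switch among $k$ evaluation options of different costs and precisions. We ask how much this freedom saves over the best single option, for a Matérn prior of smoothness $\nu$ in dimension $d$ and a target misclassified volume $\epsilon$. For Gaussian, uniform and similar input errors and $\nu\ne1$, we determine the optimal cost of every set of options up to a constant factor. As $\epsilon\to0$, the largest saving is of order $(\log k)^{\nu/d}$ if $\nu<1$, and is bounded if $\nu>1$. For errors of arbitrary shape the comparison is reversed. The saving is at most polylogarithmic if $\nu\le1$, whereas for $1<\nu\le2$ and $d\ge2$ two fixed options save a factor $\epsilon^{-(\nu-1)/\nu^2}$. Up to logarithms, this is the largest possible.

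## 1 Introduction

The task in LSE is to find the region where an expensive function $f$ exceeds a threshold $h$. Inatsu et al. (2019) studied a version in which an evaluation lands at a random, observed point instead of the requested one, and paying more makes the error smaller. Their method chooses both a point and an evaluation option at each trial. In their experiments it outperforms methods that always use the same option. Their theory guarantees accuracy and termination through random exploration, and it does not measure this advantage.

In this paper we ask **by what factor the best procedure using all the options can be cheaper than the best procedure using only one of them.** The answer decides whether a laboratory needs several instruments or only one well-chosen instrument. It requires lower bounds for all adaptive procedures. These must be sharp up to constants, because the saving can be as small as a power of $\log\log(1/\epsilon)$.

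**Related works.** Gaussian process (GP) methods for LSE include those of Bryan et al. (2006), Gotovos et al. (2013), Shekhar and Javidi (2019) and Inatsu et al. (2024). Mason et al. (2021) give nearly optimal instance-dependent bounds. All of them assume exact inputs. Iwazaki et al. (2019) allow input uncertainty but estimate a different set.

Ramdas et al. (2014) obtain minimax rates for a one-dimensional threshold under uniform feature noise. Singh (2022) obtains rates for estimating one function value when the perturbed input is observed. Both treat a single error mechanism. Reddy et al. (2023) and Poiani et al. (2023) let the learner choose among distributions over finitely many arms. They express the high-confidence complexity of best-arm identification as an optimization over mixtures. To our knowledge, neither the optimal cost in the model of Inatsu et al. (2019) nor the size of the gain from mixing has been determined.

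Our proofs borrow several ideas. Successive refinement near the boundary is standard in active learning (Castro and Nowak, 2008; Minsker, 2012; Locatelli et al., 2017), and so are bump functions in lower bounds (Bull, 2011). The exponent $\nu/d$ comes from the exact Hausdorff measure of Gaussian level sets (Taylor and Wendel, 1966; Xiao, 1997; Baraka and Mountford, 2011). From that literature we adapt the covering argument of Talagrand (1995) and the moment bounds based on local nondeterminism (Pitt, 1978; Xiao, 1997). Our two-option example uses tangency in the manner of Knapp's example in harmonic analysis.

**Illustration of the problem setting.** Informally, an evaluation is useful only if it lands near $\{f=h\}$. For smooth $f$ this set is a hypersurface, which is equally dense everywhere. One precision is then about equally good along all of it. For rough $f$ its density fluctuates, almost independently at different scales. A learner with $k$ precisions can choose, at each location, the scale at which the set is unusually dense. Smooth level sets offer a different opportunity: they have tangent directions, along which an elongated error can be laid.

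**Contributions.**

- We give a formula for the optimal cost, sharp up to constants uniformly in the costs and in $k$, together with an algorithm that attains it (Theorems 1 and 2).
- We determine the order of the largest gain from mixing for errors that have a single length scale (Theorem 3).
- For errors of arbitrary shape, we determine the exponent of the largest gain when $\nu\le2$ and $d\ge2$. For $\nu>2$ we give bounds that do not match (Theorems 4 and 5).

## 2 Preliminaries

Let $\Omega=[0,1)^d$, $f:\mathbb R^d\to\mathbb R$ and $H=\{y\in\Omega: f(y)>h\}$. A *menu* $\mathcal M$ consists of $k$ options. Option $i$ has a cost $c_i>0$ and a known error distribution $\pi_i$ on $\mathbb R^d$.

At trial $t$ the learner chooses $i_t$ and $x_t\in\mathbb R^d$ from the past data, possibly at random. It pays $c_{i_t}$ and observes
$$s_t=x_t+Z_t,\qquad Y_t=f(s_t)+\varrho_t,$$
where $Z_t\sim\pi_{i_t}$ and $\varrho_t\sim\mathcal N(0,\sigma^2)$ are drawn afresh, with $\sigma>0$. At a stopping time $T$ it outputs $\widehat H$. Its *risk* is $\mathrm E\operatorname{vol}(\widehat H\triangle H)$. All expectations include the prior on $f$.

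**Definition 1.** Let $\mathrm{Cost}_\epsilon(\mathcal M)$ be the infimum of $\mathrm E\sum_{t\le T}c_{i_t}$ over procedures with risk at most $\epsilon$. The *gain from mixing* is
$$\mathrm{Gain}_\epsilon(\mathcal M)=\frac{\min_i\mathrm{Cost}_\epsilon(\{i\})}{\mathrm{Cost}_\epsilon(\mathcal M)}\ge1 .$$

We first consider errors with a single length scale. Fix $A\ge(1+\sqrt d)^{d+1}$.

**(C1)** For each $i$ there are $z_i\in\mathbb R^d$ and $\rho_i\in[0,1]$ with the following property. If $\rho_i=0$, then $\pi_i$ is the point mass at $z_i$. Otherwise $\pi_i$ has a density bounded by $A\rho_i^{-d}(1+|z-z_i|/\rho_i)^{-d-1}$.

For $A$ large enough in terms of $d$, this covers exact inputs, isotropic Gaussian errors, and uniform errors on cubes or balls, with any bias.

### 2.1 Gaussian process

The prior is a centered stationary GP whose spectral density lies between two positive multiples of $(1+|\omega|^2)^{-\nu-d/2}$, where $\nu>0$. Matérn kernels are of this type. Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm. We put $\kappa=\min(\nu,1)$.

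Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the prior, $\sigma$, $h$ and $A$. We assume that $\epsilon$ is below such a constant, and put $J_\epsilon=\lceil\nu^{-1}\log_2(1/\epsilon)\rceil$.

### 2.2 Efficiency of a scale

A *cube of level $m$* is a half-open dyadic cube of side $2^{-m}$ in $\Omega$. Define
$$q_i(u)=\sup_x\pi_i\big(x+[0,u)^d\big),\qquad v_m=2^{m\kappa}\max_i\frac{q_i(2^{-m})}{c_i},\qquad V_J=\max_{0\le m\le J}v_m .$$
Thus $v_m$ is the best probability per unit cost of hitting a cube of level $m$, multiplied by a factor that rewards small cubes. Let $v_{(1)}\ge\dots\ge v_{(J+1)}$ be $v_0,\dots,v_J$ in decreasing order, and set
$$\Gamma_J=\begin{cases}\displaystyle\max_{1\le n\le J+1}v_{(n)}\,\big(\log_2(1+n)\big)^{\nu/d}&\text{if }\nu<1,\\ V_J&\text{if }\nu\ge1.\end{cases}$$
Both $V_J$ and $\Gamma_J$ are nondecreasing in $J$, and $\Gamma_J\ge V_J$.

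## 3 Proposed method

The method alternates between covering the unclassified region as cheaply as possible and shrinking it.

### 3.1 Covering cost

A *cover* of a Borel set $U\subset\Omega$ is a tuple $w=(w_1,\dots,w_k)$ of finite measures on $\mathbb R^d$ such that $\sum_iw_i*\pi_i$ dominates Lebesgue measure on $U$. Its cost is $\sum_ic_iw_i(\mathbb R^d)$. Let $W(U)$ be the infimum of these costs. The function $W$ is monotone and subadditive.

**Lemma 1.**

(i) If $\operatorname{vol}(U)>0$, a cover $w$ of $U$ yields observations at independent uniform points of $U$, at an expected cost of $\operatorname{cost}(w)/\operatorname{vol}(U)$ each.

(ii) Every cube $Q$ of level $m$ satisfies $W(Q)\le2^d\operatorname{vol}(Q)\,2^{m\kappa}/v_m$.

The proof is given in Appendix A.

### 3.2 Proposed algorithm

Let $M_0$ be a sufficiently large integer depending on $d$ and $\nu$. Given $J$, put
$$n_j=\lceil4^{j\nu}\rceil,\qquad \Lambda_j=4^{(J-j)\nu},\qquad \tau_j=\Lambda_j2^{-J\nu}.$$

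**Algorithm 1.** Set $U_0=\Omega$. For $j=0,\dots,J$, while $U_j\neq\emptyset$:

1. Divide each cube of level $j$ in $U_j$ into $M_0^d$ congruent subcubes.
2. Choose a cover of $U_j$ of cost at most $2W(U_j)$. Sample by Lemma 1(i) until every subcube contains $n_j$ points, and keep the first $n_j$ in each.
3. On each cube of level $j$ in $U_j$, fit a polynomial $\hat f_j$ of degree at most $\lfloor\nu\rfloor$ to these data by least squares.
4. If $j<J$, let $U_{j+1}$ be the union of those cubes on which $\inf|\hat f_j-h|\le\tau_j$. If $j=J$, let $U_{j+1}=\emptyset$.
5. Put $y\in U_j\setminus U_{j+1}$ in $\widehat H$ if and only if $\hat f_j(y)>h$.

Theorem 1 below uses only covers assembled from Lemma 1(ii). The cheapest such cover is found by one bottom-up pass through the dyadic tree.

## 4 Extensions

### 4.1 Errors of arbitrary shape

We also allow singular, anisotropic and multimodal errors. We then require only that they are not much larger than the domain.

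**(C2)** $q_i(1)\ge1/A$ for every $i$.

### 4.2 Direction-dependent errors

For $d\ge2$ let $\gamma(u)=(\cos u,\sin u,0,\dots,0)$. The menu $\mathcal M_{\rm arc}$ has two options of unit cost, both with error $\gamma(u)$. For the first, $u$ is uniform on $[0,\pi/2]$. For the second, $u$ is uniform on $[\pi/2,\pi]$. This menu does not depend on $\epsilon$, and it satisfies (C2).

## 5 Theoretical results

Put $L_J=1$ if $\nu\ne1$, and $L_J=J+1$ if $\nu=1$. We begin with the guarantee for the algorithm.

**Theorem 1.** For every menu and every $J\ge0$, Algorithm 1 has risk at most $C2^{-J\nu}$ and expected cost at most $CL_J2^{J(2\nu+d)}/\Gamma_J$. Consequently,
$$\mathrm{Cost}_\epsilon(\mathcal M)\lesssim L_{J_\epsilon}\,\epsilon^{-2-d/\nu}/\Gamma_{J_\epsilon}.$$

The proof is given in Appendix B. Under (C1), no procedure does better.

**Theorem 2.** Let $\nu\ne1$ and assume (C1). Then
$$\mathrm{Cost}_\epsilon(\mathcal M)\asymp\frac{\epsilon^{-2-d/\nu}}{\Gamma_{J_\epsilon}} .$$

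The proof is given in Appendix C. The constants depend neither on $k$ nor on the costs, so we can answer our question for this class.

**Theorem 3.** The supremum of $\mathrm{Gain}_\epsilon(\mathcal M)$ over menus of $k$ options satisfying (C1) is of order
$$\big(\log_2(1+\min\{k,J_\epsilon+1\})\big)^{\nu/d}\quad\text{if }\nu<1,\qquad\qquad 1\quad\text{if }\nu>1 .$$

The proof is given in Appendix D. Next we drop (C1). Let $\alpha=\max(\nu-1,0)/\nu^2$.

**Theorem 4.** For every $\nu>0$ and every menu satisfying (C2),
$$\mathrm{Cost}_\epsilon(\mathcal M)\gtrsim\frac{\epsilon^{\alpha}}{\log(1/\epsilon)\log(k/\epsilon)}\cdot\frac{\epsilon^{-2-d/\nu}}{V_{J_\epsilon}},\qquad \mathrm{Gain}_\epsilon(\mathcal M)\lesssim\epsilon^{-\alpha}\log^3(k/\epsilon).$$

For $\nu\le1$, Theorems 1 and 4 therefore determine the optimal cost of every such menu up to logarithms. Finally, the factor $\epsilon^{-\alpha}$ is necessary when $1<\nu\le2$.

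**Theorem 5.** Let $d\ge2$ and $\nu>1$. Put $\alpha'=\alpha$ if $\nu\le2$, and $\alpha'=1/(2\nu)$ if $\nu>2$. Then
$$\mathrm{Gain}_\epsilon(\mathcal M_{\rm arc})\gtrsim\epsilon^{-\alpha'}/\log(1/\epsilon).$$

The proofs of Theorems 4 and 5 are given in Appendices E and F.

## 6 Example

Let $\nu\neq1$ and fix $\theta\ge0$. For each $0\le m\le J_\epsilon$, suppose that a uniform error on $[0,2^{-m})^d$ is available at cost $2^{m\theta}$. Then $v_m=2^{m(\kappa-\min(\theta,d))}$. Theorem 2 gives the following orders, with constants that also depend on $\theta$.

| Price exponent | $\mathrm{Cost}_\epsilon$ for $\nu<1$ | $\mathrm{Cost}_\epsilon$ for $\nu>1$ |
|---|---|---|
| $\theta<\kappa$ | $\epsilon^{-1-(d+\theta)/\nu}$ | $\epsilon^{-2-(d-1+\theta)/\nu}$ |
| $\theta=\kappa$ | $\epsilon^{-2-d/\nu}(\log\log(1/\epsilon))^{-\nu/d}$ | $\epsilon^{-2-d/\nu}$ |
| $\theta>\kappa$ | $\epsilon^{-2-d/\nu}$ | $\epsilon^{-2-d/\nu}$ |

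Buying precision thus improves the exponent exactly when $\theta<\kappa$. A single option attains the optimal order in every entry except $\theta=\nu<1$.

## 7 Conclusion

We measured the value of switching among evaluation options. For errors with a single length scale, switching saves only a constant factor on smooth functions, and at best a factor of order $(\log k)^{\nu/d}$ on rough ones. Polynomial savings require a smooth function together with errors of special shape.

Some cases remain open. Theorems 2 and 3 exclude $\nu=1$. For $\nu>2$ and $d\ge2$, we show only that the exponent of the largest gain lies in $[1/(2\nu),(\nu-1)/\nu^2]$. We have not treated the squared exponential kernel, or error distributions that vary with the requested point.

## Appendix

## A Proof of Lemma 1 and properties of the prior

*Proof of Lemma 1.* (i) Let $|w|=\sum_iw_i(\mathbb R^d)$ and draw $(i,x)$ from $w_i(dx)/|w|$. Accept the resulting point $s$ with probability equal to the density at $s$ of Lebesgue measure on $U$ with respect to $\sum_iw_i*\pi_i$. This density is at most one. Accepted points are uniform on $U$. A trial has expected cost $\operatorname{cost}(w)/|w|$ and is accepted with probability $\operatorname{vol}(U)/|w|$, so Wald's identity gives the claim.

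(ii) Let $Q=y+[0,\rho)^d$ and $\pi_i(z+[0,\rho)^d)=q>0$. Take $w_i$ to be $q^{-1}$ times Lebesgue measure on $y-z+(-\rho,\rho)^d$. Then $w_i*\pi_i$ has density at least one on $Q$, and the cost is $2^d\rho^dc_i/q$. Optimize over $z$ and $i$. ∎

Write $\Omega'=[-1,2]^d$. Let $R_n(Q)$ be the error of best uniform approximation of $f$ on $Q$ by polynomials of degree at most $n$. The oscillation of $f$ on $Q$ is $\operatorname{osc}_Qf=2R_0(Q)$.

**Lemma 2.**

(a) On $\Omega'$ we have $f=g+\xi$, where $\xi$ is a nondegenerate normal variable independent of the field $g$.

(b) For $Q$ of level $m$, $p\ge2$ and $n\le\lfloor\nu\rfloor$,
$$\|R_n(Q)\|_p\lesssim\sqrt p\,2^{-m\min(\nu,n+1)},$$
with an additional factor $m+1$ if $\nu=n+1$.

(c) Let $u\le1$. Given noisy observations, $N$ of which lie in the ball $B(y,u)$, the posterior variance of $f(y)$ is at least $(Cu^{-2\nu}+N/\sigma^2)^{-1}$. Moreover, for $y,y_1,\dots,y_n\in\Omega'$ and $b>0$,
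$$\mathrm P\big(|f(y)-h|\le b\mid f(y_1),\dots,f(y_n)\big)\lesssim\frac b{b+\min_a|y-y_a|^\nu}.\tag{A.1}$$

(d) If $\nu>1$, the two events
$$E^\pm=\{|\nabla f|\le4,\ \pm\partial_1f\ge1,\ \partial_2f\ge1\text{ on }\Omega'\}$$
have positive probability. The condition on $\partial_2f$ is omitted if $d=1$.

*Proof.* (a) Take $\psi\in\mathcal H$ equal to one on $\Omega'$. Let $\xi$ be the variable in the Gaussian span of $f$ with $\operatorname{Cov}(\xi,f(y))=\psi(y)/\|\psi\|_{\mathcal H}^2$. Then $g=f-\xi\psi$ is uncorrelated with $\xi$.

(b) Write $f=\sum_{l\ge0}f_l$, where $f_0$ carries the frequencies $|\omega|\le1$ and $f_l$ carries $2^{l-1}<|\omega|\le2^l$. These fields are independent, and their derivatives of order $n$ have standard deviation $O(2^{l(n-\nu)})$. Sobolev's inequality on a cube of side $2^{-l}$ bounds the $L^p$ norm of their supremum there by $C\sqrt p\,2^{l(n-\nu)}$. If $l>m$, cover $Q$ by $2^{(l-m)d}$ such cubes and use the exponent $p+l-m$. This gives
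$$\big\|\sup\nolimits_Q|\nabla^nf_l|\big\|_p\lesssim\sqrt p\;2^{l(n-\nu)}\sqrt{1+(l-m)_+}.\tag{A.2}$$
Approximate $f_l$ by its Taylor polynomial of degree $n$ for $l\le m$, and by zero for $l>m$. Summing the errors proves (b).

(c) For $\varphi\in\mathcal H$ and any coefficients $a_t$, the reproducing property and Cauchy–Schwarz give
$$\varphi(y)^2\le\Big(\|\varphi\|_{\mathcal H}^2+\sigma^{-2}\sum_t\varphi(s_t)^2\Big)\Big(\operatorname{Var}\big[f(y)-\sum_ta_tf(s_t)\big]+\sigma^2\sum_ta_t^2\Big).$$
The minimum of the last factor over the $a_t$ is the posterior variance. Take a rescaled smooth bump $0\le\varphi\le1$ supported in $B(y,u)$, with $\varphi(y)=1$ and $\|\varphi\|_{\mathcal H}^2\lesssim u^{-2\nu}$. This proves the first claim. For exact observations, take $u=\min(1,\min_a|y-y_a|)$. The bump then vanishes at every $y_a$, so the conditional standard deviation is at least $c\min_a|y-y_a|^\nu$. This gives (A.1).

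(d) By (A.2), $f\in C^1(\Omega')$ almost surely. The support of a centered Gaussian measure contains its Cameron–Martin space (Bogachev, 1998, Theorem 3.6.1). That space contains functions equal to $\pm2y_1+2y_2$ on $\Omega'$, or to $\pm2y_1$ if $d=1$. ∎

Call a random quantity *shift-free* if it is determined by $g$ and by randomness independent of $f$. Oscillations, gradients and the $R_n(Q)$ are shift-free. Since $\xi$ has a bounded density, for shift-free $X$ and $b\ge0$ we have
$$\mathrm P\big(|X+\xi-h|\le b\mid\text{all shift-free quantities}\big)\lesssim b.\tag{A.3}$$

## B Proof of Theorem 1

**Estimation error.** For every stage and every subcube of $\Omega$, generate in advance $n_j$ uniform points and their noises, independently of $f$. By Lemma 1(i), the retained data have the same law as if the algorithm read them from these tables. Hence $e_j=\hat f_j-f$ may be defined on all of $\Omega$. It is shift-free, because least squares reproduces constants.

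Let $Q$ have level $j$ and let $P$ be a polynomial of degree at most $\lfloor\nu\rfloor$. If $M_0$ is large, Markov's inequality for polynomials gives $|P|\ge\frac12\sup_Q|P|$ on a whole subcube. Thus $\sup_Q|P|$ is at most a constant times the empirical $L^2$ norm of $P$. Least squares is an orthogonal projection in that norm, so
$$\sup\nolimits_Q|e_j|\lesssim R_{\lfloor\nu\rfloor}(Q)+\chi/\sqrt{n_j},$$
where $\chi^2$ is chi-squared with a fixed number of degrees of freedom. By Lemma 2(b),
$$\big\|\sup\nolimits_Q|e_j|\big\|_p\lesssim\sqrt p\,2^{-j\nu}.\tag{B.1}$$

**Risk.** If $y$ is misclassified at stage $j$, then $|f(y)-h|\le|e_j(y)|$. If $j<J$, then also $|e_j(y)|>\tau_j$. By (A.3) and (B.1), the probability of this is $O(2^{-J\nu})$ for $j=J$. For $j<J$ it is at most
$$C\,\mathrm E|e_j(y)|^3/\tau_j^2\lesssim2^{-J\nu}2^{-(J-j)\nu}.$$
Summing over $j$ and integrating over $y$ proves the risk bound.

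**Reduction to covers.** Placing $n_j$ points in each of $N$ subcubes takes $O(N(n_j+\log N))$ uniform points in expectation, by a Chernoff bound and a union bound. At stage $j$ we have $N=M_0^d2^{jd}\operatorname{vol}(U_j)$ and $\log N\lesssim n_j$. The expected cost of this stage is therefore $O(2^{j(2\nu+d)}\mathrm EW(U_j))$. Since $2^{j(2\nu+d)}\Lambda_j=2^{J(2\nu+d)}2^{-(J-j)d}$,
$$\mathrm E[\text{total cost}]\lesssim W(\Omega)+2^{J(2\nu+d)}\max_{j<J}\frac{\mathrm EW(U_{j+1})}{\Lambda_j}.\tag{B.2}$$
We have $W(\Omega)\le2^d/v_0$ and $\Gamma_J\le(J+1)2^{J\kappa}v_0$, so the first term satisfies the required bound. It remains to prove $\mathrm EW(U_{j+1})\lesssim L_J\Lambda_j/\Gamma_J$.

On each cube $Q'$ of level $j$, put $b_j=\tau_j+\sup_{Q'}|e_j|+\operatorname{osc}_{Q'}f$. The function $b_j$ is shift-free, and $U_{j+1}\subset\{|f-h|\le b_j\}$. Write $b_j(Q)=\sup_Qb_j$. A cube $Q$ of level $m\le J$ meets at most $2^{(J-m)d}$ cubes of level $j$. Using (B.1) and Lemma 2(b) with $p=J-m+2$, we get
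$$\mathrm E\,b_j(Q)\lesssim L_J\Lambda_j2^{-J\kappa}\sqrt{J-m+1}.\tag{B.3}$$

Consider any shift-free partition of $\Omega$ into cubes of levels at most $J$. Let $Q(y)$ be the cube containing $y$, and $m(y)$ its level. A cube $Q$ meets $U_{j+1}$ only if $|f-h|\le\operatorname{osc}_Qf+b_j(Q)$ at its center. Lemma 1(ii) and (A.3) give
$$\mathrm EW(U_{j+1})\lesssim\int_\Omega\mathrm E\Big[\frac{2^{m(y)\kappa}}{v_{m(y)}}\Big(\operatorname{osc}_{Q(y)}f+b_j(Q(y))\Big)\Big]dy.\tag{B.4}$$
Take all cubes of the level that maximizes $v_m$. Then Lemma 2(b) and (B.3) give $\mathrm EW(U_{j+1})\lesssim L_J\Lambda_j/V_J$. This settles the case $\nu\ge1$.

**Use of many scales when $\nu<1$.** We use the following small-ball estimate (Talagrand, 1993; see Luan and Xiao, 2011, Lemmas 3.3 and 3.4). If a continuous centered Gaussian field $X$ on $[0,1]^d$ satisfies $\mathrm E(X(x)-X(y))^2\lesssim|x-y|^{2\nu}$, then
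$$\mathrm P(\operatorname{osc}X\le u)\ge\exp(-Cu^{-d/\nu})\qquad(0<u\le1).\tag{B.5}$$

Let $n$ attain the maximum defining $\Gamma_J$. If $n$ is below a large constant, then $\Gamma_J\lesssim V_J$ and we are done. Otherwise let $N$ be the largest integer with $N(N+1)\le n$. List $n$ levels with $v_m\ge v_{(n)}$ in increasing order and select every $N$th one. We obtain levels $m_1<\dots<m_N\le J-N$ whose gaps are at least $N$.

Put $u=K(\log N)^{-\nu/d}$, where $K$ is a constant chosen below. Call a cube of level $m_a$ *flat* if the oscillation of $f$ on it is at most $u2^{-m_a\nu}$.

Fix $y$, and let $Q_a$ be the cube of level $m_a$ containing it. The fields $F_a=\sum_{|l-m_a|<N/2}f_l$ are independent, and their increments have variance $O(|x-x'|^{2\nu})$. If $K$ is large, rescaling (B.5) gives
$$\mathrm P\big(\operatorname{osc}_{Q_a}F_a\le\tfrac12u2^{-m_a\nu}\big)\ge N^{-1/2}.$$
Apply (A.2) to the gradients of the lower frequencies and to the values of the higher ones. This gives
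$$\mathrm E\operatorname{osc}_{Q_a}(f-F_a)\lesssim2^{-m_a\nu}2^{-cN}.$$
Hence, for large $N$,
$$\mathrm P(\text{no }Q_a\text{ is flat})\le e^{-\sqrt N}+CN2^{-cN}/u\le u^2.$$

Partition $\Omega$ into the maximal flat cubes and the remaining cubes of level $m_N$. This partition is shift-free, and $v_{m(y)}\ge v_{(n)}$. Cauchy–Schwarz and Lemma 2(b) give
$$\mathrm E\big[2^{m(y)\nu}\operatorname{osc}_{Q(y)}f\big]\le u+u\,\big\|2^{m_N\nu}\operatorname{osc}_{Q_N}f\big\|_2\lesssim u.$$
By (B.3) and $J-m_a\ge N$,
$$\mathrm E\big[2^{m(y)\nu}b_j(Q(y))\big]\lesssim\Lambda_j\sum_a2^{-(J-m_a)\nu}\sqrt{J-m_a+1}\lesssim\Lambda_ju.$$
So (B.4) is $O(\Lambda_ju/v_{(n)})$. This is $O(\Lambda_j/\Gamma_J)$ because $\log N\asymp\log n$.

For the last assertion of the theorem, take $J=J_\epsilon+J_0$ with a large constant $J_0$ and use the monotonicity of $\Gamma_J$. ∎

## C Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, fix $J\ge0$ and put
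$$r=2^{-J},\qquad\eta=r^\nu,\qquad\lambda(dy)=\eta^{-1}\mathbf 1\{y\in\Omega,\ |f(y)-h|\le\eta\}\,dy.$$
The prior density of $f(y)$ is bounded below near $h$, so $\mathrm E\lambda(\Omega)\ge c$.

If $\nu>1$, the events $E^\pm$ are shift-free. Integrating first over $\xi$ gives $\mathrm E[\lambda(\Omega)\mathbf 1_{E^\pm}]\ge c$, uniformly in $\eta\le1$. Integrating along the first coordinate gives
$$\lambda(B(z,u))\lesssim u^{d-1}\quad\text{on }E^\pm,\text{ for all }z\text{ and }u.\tag{C.1}$$

All our lower bounds follow from the next lemma.

**Lemma 3.** Let $\lambda_0\le\lambda$ be a random measure determined by $f$, with $\mathrm E\lambda_0(\Omega)\ge a$. Suppose that, for a deterministic $G$, almost surely
$$\int\lambda_0(B(x+z,r))\,\pi_i(dz)\le c_iGr^d\qquad\text{for all }x\text{ and }i.\tag{C.2}$$
Then every procedure with expected cost at most $ar^{-2\nu-d}/(2G)$ has risk at least $ca^2\eta$.

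*Proof.* Let $N(y)$ be the number of points $s_t$, $t\le T$, in $B(y,r)$. Given $f$, the past and the choice $(x_t,i_t)$, the error $Z_t$ has law $\pi_{i_t}$. Hence
$$\mathrm E\int N\,d\lambda_0=\mathrm E\sum_{t\le T}\lambda_0(B(s_t,r))\le Gr^d\,\mathrm E\sum_{t\le T}c_{i_t}\le\tfrac a2r^{-2\nu}.$$
By Markov's inequality, the set $\{N\le r^{-2\nu}\}$ has expected $\lambda_0$-mass at least $a/2$. Therefore the function
$$\zeta(y)=\mathrm P\big(N(y)\le r^{-2\nu},\ |f(y)-h|\le\eta\big)$$
satisfies $\int_\Omega\zeta\ge a\eta/2$.

Fix $y$. The design, the stopping rule and the output depend on $f$ only through the observations. The posterior of $f(y)-h$ is thus normal, with the usual fixed-design variance $\varsigma^2$. On the event $\{N(y)\le r^{-2\nu}\}$, Lemma 2(c) gives $\varsigma^2\gtrsim\eta^2$. The posterior density $\phi$ then satisfies
$$\phi(z)^2=e^{\eta^2/\varsigma^2}\phi(z-\eta)\phi(z+\eta)\lesssim\phi(z-\eta)\phi(z+\eta).$$
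Define
$$p_+(z)=\mathrm E\big[\phi(z)\mathbf 1\{N(y)\le r^{-2\nu},\ y\in\widehat H\}\big],$$
and define $p_-$ in the same way with $y\notin\widehat H$. By Cauchy–Schwarz, $p_\pm(z)^2\lesssim p_\pm(z-\eta)p_\pm(z+\eta)$. Both functions are bounded by the prior density, so $p_\pm(z)^2\lesssim p_\pm(z\mp\eta)$. The probability of misclassifying $y$ is therefore at least
$$\int_{-2\eta}^0p_++\int_0^{2\eta}p_-\gtrsim\int_{-\eta}^{\eta}(p_+^2+p_-^2)\gtrsim\frac{\zeta(y)^2}{\eta}.$$
Integrate over $y$ and apply Jensen's inequality. ∎

Whenever $a$ is a constant, we may take $J=J_\epsilon-J_0$ with a large constant $J_0$. Lemma 3 then gives
$$\mathrm{Cost}_\epsilon(\mathcal M)\gtrsim\epsilon^{-2-d/\nu}/G.\tag{C.3}$$

**Construction of $\lambda_0$.** We need $\mathrm E\lambda_0(\Omega)\ge c$ and
$$\lambda_0(Q)\lesssim2^{-m(d-\kappa)}\,\Gamma_J/v_m\qquad\text{for every cube }Q\text{ of level }m\le J.\tag{C.4}$$
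If $\nu>1$, take $\lambda_0=\mathbf 1_{E^+}\lambda$ and use (C.1).

Let $\nu<1$. The set of points within distance $u$ of $p$ given points has volume $O(pu^d)$. Since $\nu<d$, it follows that
$$\int_Q\Big(\min_{a\le p}|y-y_a|\Big)^{-\nu}dy\lesssim p^{\nu/d}2^{-m(d-\nu)}.$$
Expand $\lambda(Q)^{p+1}$ as a multiple integral and apply (A.1) to one point at a time. For integers $p\ge1$ this gives
$$\mathrm E\lambda(Q)^{p+1}\le C\operatorname{vol}(Q)\big(Cp^{\nu/d}2^{-m(d-\nu)}\big)^p.$$

Obtain $\lambda_0$ from $\lambda$ by deleting every cube of level $m\le J$ with $\lambda(Q)>K2^{-m(d-\nu)}\Gamma_J/v_m$. Then (C.4) holds.

Suppose that $v_m$ has rank $n$ in the decreasing order, and take $p=\lceil\log_2(1+n)\rceil$. By the definition of $\Gamma_J$ we have $p^{\nu/d}\le2\Gamma_J/v_m$. For large $K$, the expected mass of the cubes deleted at level $m$ is thus at most
$$C(2C/K)^p\le C(1+n)^{-\log_2(K/2C)}.$$
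The sum over $n\ge1$ tends to zero as $K\to\infty$. A large constant $K$ therefore leaves $\mathrm E\lambda_0(\Omega)\ge c$.

**Verification of (C.2).** Put $\rho=\max(\rho_i,r)$, and choose $0\le m\le J$ with $2^{-m-1}<\rho\le2^{-m}$. Condition (C1) implies
$$q_i(2^{-m})\gtrsim1,\qquad\pi_i(B(z,r))\lesssim r^d\rho^{-d}\big(1+|z-z_i|/\rho\big)^{-d-1}.$$
The left side of (C.2) equals $\int\pi_i(B(y-x,r))\,\lambda_0(dy)$. Sum over the cubes of level $m$ and use (C.4). The integral is at most
$$Cr^d\,2^{m\kappa}\,\Gamma_J/v_m\le Cr^d\,\Gamma_J\,c_i/q_i(2^{-m})\lesssim c_i\Gamma_Jr^d.$$
So (C.3) holds with $G=C\Gamma_J\le C\Gamma_{J_\epsilon}$. ∎

## D Proof of Theorem 3

Let $J=J_\epsilon$. Since $V_J(\mathcal M)=\max_iV_J(\{i\})$, Theorem 2 gives $\mathrm{Gain}_\epsilon\lesssim\Gamma_J/V_J$. This settles the case $\nu>1$.

Let $\nu<1$, and let $m_i$ be the level associated with $\max(\rho_i,2^{-J})$ as in Appendix C. We have $q_i(2^{-m_i})\gtrsim1$, and $q_i(2^{-m})\lesssim2^{-(m-m_i)d}$ for $m_i<m\le J$. With $\delta=\min(\nu,d-\nu)$, it follows that
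$$2^{m\nu}q_i(2^{-m})/c_i\lesssim V_J2^{-\delta|m-m_i|}\qquad(0\le m\le J).$$
Among any $n$ levels, one is at distance at least $(n/k-1)/2$ from every $m_i$. Hence $v_{(n)}\lesssim V_J2^{-\delta n/(2k)}$. Using $\log_2(1+n)\le\log_2(1+k)+\log_2(1+n/k)$ and $n\le J+1$, we obtain
$$\Gamma_J\lesssim V_J\big(\log_2(1+\min\{k,J+1\})\big)^{\nu/d}.\tag{D.1}$$
This is the upper bound.

For the lower bound, let $n=\min\{k,J+1\}$. For $0\le m<n$, offer the uniform error on $[0,2^{-m})^d$ at cost $2^{m\nu}$, repeating options if $k>n$. Each single option has $V_J=1$, and hence $\Gamma_J\lesssim1$ by (D.1). The whole menu has $v_0,\dots,v_{n-1}\ge1$, and hence $\Gamma_J\ge(\log_2(1+n))^{\nu/d}$. Apply Theorem 2. ∎

## E Proof of Theorem 4

Keep the notation of Appendix C. Let $E_*$ be the sure event if $\nu\le1$, and $E^+$ if $\nu>1$. Define
$$\lambda'(dy)=r^{-\kappa}\mathbf 1\{y\in\Omega',\ |f(y)-h|\le5r^\kappa\}\,dy.$$

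On $E_*$ we have $\lambda(B(z,r))\lesssim\lambda'(B(z,2r))$ for every $z$. This is clear if $\nu\le1$. If $\nu>1$, the left side is $O(r^{d-1})$ by (C.1). When it is positive, some $y\in\Omega\cap B(z,r)$ has $|f(y)-h|\le r$. Then $|f-h|\le5r$ on $B(y,r)$, so the right side is at least $cr^{d-1}$.

Put $\varphi_i(y)=r^{-d}\pi_i(B(y,3r))$ and $F_i(x)=\int\varphi_i(y-x)\,\lambda'(dy)$. On $E_*$, for every $x$ and every integer $p\ge1$,
$$r^{-d}\int\lambda(B(x+z,r))\,\pi_i(dz)\lesssim\inf_{x'\in B(x,r)}F_i(x')\lesssim\Big(r^{-d}\int_{\mathbb R^d}F_i^{p+1}\Big)^{1/(p+1)}.\tag{E.1}$$

We have $\int\varphi_i\lesssim1$. For $0\le m\le J$, the integral of $\varphi_i$ over any ball of radius $2^{-m}$ is at most $Cq_i(2^{-m})\le Cc_iV_J2^{-m\kappa}$. Splitting into dyadic annuli around $y'$ gives
$$\sup_{x,y'}\int_{\Omega'}\frac{\varphi_i(y-x)}{r^\kappa+|y-y'|^\nu}\,dy\lesssim c_iV_J\sum_{0\le m\le J\kappa/\nu}2^{m(\nu-\kappa)}\le c_iD,$$
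where $D=(J+1)V_J\,\eta^{-\alpha}$.

Expand $F_i(x)^{p+1}$ and apply (A.1) to one point at a time. Bound the kernel involving the nearest previous point by the sum of the kernels over all previous points. We obtain
$$\mathrm EF_i(x)^{p+1}\le C\,p!\,(Cc_iD)^p\int_{\Omega'}\varphi_i(y-x)\,dy.$$
By (C2), $c_iD\ge c_iv_0\ge q_i(1)\ge1/A$. Integrating over $x$ therefore gives
$$\mathrm E\int F_i^{p+1}\le(Cp\,c_iD)^{p+1}.$$
By Markov's inequality, outside an event $E_{\rm bad}$ of probability at most $kr^{-d}e^{-p}$, the right side of (E.1) is $O(p\,c_iD)$ for all $i$.

Take $p=\lceil C_1\log(2k/r)\rceil$ with a large constant $C_1$, and let $\lambda_0=\mathbf 1_{E_*\setminus E_{\rm bad}}\lambda$. Since $\lambda(\Omega)\le1/\eta$, we still have $\mathrm E\lambda_0(\Omega)\ge c$. Condition (C.2) holds with $G=CpD$, and (C.3) gives the lower bound on the cost.

The bound on the gain follows by applying Theorem 1 to the option that attains $V_{J_\epsilon}$. ∎

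## F Proof of Theorem 5

**One option.** Consider the first option and work on $E^-$. While $x+\gamma(u)\in\Omega$ and $u\in[0,\pi/2]$,
$$\frac{d}{du}f(x+\gamma(u))\ge\sin u+\cos u\ge1.$$
These values of $u$ form an interval, because each coordinate of $\gamma$ is monotone. Hence, for every $x$,
$$\pi_1\{z:x+z\in\Omega,\ |f(x+z)-h|\le\eta\}\lesssim\eta.$$
By Fubini's theorem, $\lambda_0=\mathbf 1_{E^-}\lambda$ satisfies (C.2) with $G=C$. For the second option, the derivative is at most $-1$ on $E^+$, and the same argument applies. Thus (C.3) gives
$$\mathrm{Cost}_\epsilon(\{i\})\gtrsim\epsilon^{-2-d/\nu}\qquad(i=1,2).\tag{F.1}$$

**Both options.** We bound (B.2) for Algorithm 1. Put
$$r=2^{-J},\qquad\nu'=\min(\nu,2),\qquad m=\lfloor J/\nu'\rfloor,\qquad s=2^{-m}.$$
Then $s\ge r^{1/\nu'}$ and $s^2\le s^{\nu'}\le4r$.

For a cube $Q$ of level $m$, let $P_Q$ be the $L^2(Q)$ projection of $f$ onto affine functions, and let $\beta_Q$ be its gradient. We have $\sup_Q|f-P_Q|\lesssim R_1(Q)$ and $|\beta_Q|\lesssim s^{-1}\operatorname{osc}_Qf$. By Lemma 2(b) and (B.3), the shift-free quantity
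$$\omega_Q=\sup\nolimits_Q|f-P_Q|+b_j(Q)+|\beta_Q|s^2$$
satisfies $\mathrm E\omega_Q\lesssim\Lambda_j(J+1)r$.

Let $2Q$ be the concentric cube of side $2s$, and let $S_Q=\{y\in2Q:|P_Q(y)-h|\le\omega_Q\}$. Since $P_Q-\xi$ is shift-free, (A.3) gives
$$\mathrm E\operatorname{vol}(S_Q)\lesssim s^d\Lambda_j(J+1)r.$$

Choose $u_0\in[0,\pi]$ with $\beta_Q\cdot\gamma'(u_0)=0$. This is the step that needs both arcs. There is an interval $I$ of length $s/2$, with endpoint $u_0$, inside the parameter range of one option $i$. For $u\in I$,
$$|\gamma(u)-\gamma(u_0)|\le s/2,\qquad|\beta_Q\cdot(\gamma(u)-\gamma(u_0))|\le|\beta_Q|s^2.$$
So $y-\gamma(u)\in S_Q-\gamma(u_0)$ whenever $y\in Q\cap U_{j+1}$ and $u\in I$.

Let $w_i$ be $4/s$ times Lebesgue measure on $S_Q-\gamma(u_0)$. The parameter $u$ falls in $I$ with probability at least $s/4$, so $w_i$ covers $Q\cap U_{j+1}$. Summing over the $s^{-d}$ cubes gives
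$$\mathrm EW(U_{j+1})\lesssim\Lambda_j(J+1)\,r/s\le\Lambda_j(J+1)\,r^{1-1/\nu'}.$$
Also $W(\Omega)\lesssim1$. Take $J=J_\epsilon+J_0$ in (B.2). Since $(1-1/\nu')/\nu=\alpha'$,
$$\mathrm{Cost}_\epsilon(\mathcal M_{\rm arc})\lesssim\epsilon^{-2-d/\nu}\,\epsilon^{\alpha'}\log(1/\epsilon).$$
Comparison with (F.1) completes the proof. ∎
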